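# Non-Quadratic Minimum Energy Observers and Positive Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which convex disturbance energies reduce minimum energy estimation of a linear system to an observer, and whether positivity is needed for this. Our energies penalize the measurement noise $v$ sensor by sensor, and the process disturbance $w$ through $w-Hv$. For observable systems and smooth penalties with nondegenerate minima, we prove that the estimator has a smooth realization of finite order only if every sensor penalty is quadratic or linear-exponential (linex). The second case occurs. If $A-HC$ is Metzler and Hurwitz and the sensors read individual states, a matched process penalty and prior give an explicit nonlinear observer, whose value function is always a translate of the prior plus a constant. A one-sided linear cost is a limiting case. Conversely, for a nondegenerate prior and sensor penalties that are all finite or all one-sided linear, this translation property forces a positivity condition on the non-quadratic sensors. If $A-HC$ is Hurwitz, the condition characterizes the existence of such energies without quadratic sensors. With full measurement it says that $A-HC$ is Metzler, up to the signs of the coordinates.

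## 1. Introduction

A minimum energy estimator explains the measured output by the cheapest disturbances and reports the state to which they lead. The method goes back to Mortensen [1] and Hijab [2], and in general it has to propagate an entire value function. For linear dynamics and a quadratic energy, this function is a paraboloid whose shape does not depend on the data and whose center obeys the Kalman–Bucy filter [3]. Outside this setting, one usually solves an optimization problem of growing size [4, 5] or approximates the value function [6, 7].

Building on the linear regulator for positive systems [8], Gurpegui Ramón [9] proposed a linear energy, with nonnegative measurement noise $v$ and a process disturbance bounded by $Hv$. There $A-HC$ is Metzler, and an affine value function centered at the estimate leads to a Luenberger observer. The derivation does not enforce the bounds on $v$ along the estimate (see Example 1), but it raises a question that we have not found addressed. *Which convex energies make the estimator an observer, and is positivity a convenience or a necessity?*

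Several lines of work are close to this question. For stochastic systems with nonlinear dynamics or sensors and white Gaussian noise, finite-dimensional filters have been studied through estimation Lie algebras [10, 11, 12]. We borrow the homomorphism principle and the use of iterated brackets from that theory, and apply them with the noise penalty as the unknown. In static statistics, the normal and log-gamma laws are the only regular location families that are exponential families [13], and the log-gamma likelihood corresponds to the linex loss [14]. Smith and Miller [15] used the associated conjugacy in a scalar discrete-time filter. In control, Hassibi, Hajar and Ghane [16] obtain explicit non-quadratic regulators by deriving one penalty from another and checking its convexity. Our construction follows that strategy, with relative entropies of the kind used for positive evolutions in [17]. Work on positive and interval observers [18, 19, 20] takes positivity as a hypothesis or a design constraint, whereas here it is also a conclusion.

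Call an energy *exact* if its value function is always a translate of the prior plus a constant. Our contributions are the following.

- **C1.** For observable systems and smooth penalties with nondegenerate minima, a smooth realization of the estimate of any finite order requires each sensor penalty to be quadratic or linex (Section 3.1).
- **C2.** For Metzler and Hurwitz $A-HC$ with sensors reading individual states, we construct exact energies with linex and with one-sided linear sensor penalties. The observers are explicit, and their parameters solve linear inequalities (Section 3.2).
- **C3.** For nondegenerate priors, exactness forces a property that we call sensor-positivity on the non-quadratic sensors. This holds for finite convex sensor penalties, without any smoothness, and for one-sided linear ones (Section 3.3).
- **C4.** For Hurwitz $A-HC$, sensor-positivity is equivalent to the existence of such an exact energy with linex sensors, and also with one-sided linear sensors (Section 3.4).

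### 1.1. Notation

Inequalities are elementwise and smooth means $C^\infty$. The column vector $C_j$ is the transposed $j$th row of $C$. We follow [21] for convex analysis: $\varphi^*$ is the conjugate of $\varphi$, $\delta_P^*(d)=\sup_{p\in P}p^\top d$, and $\varphi^\infty=\delta^*_{\operatorname{dom}\varphi^*}$ is the recession function. The conjugate of a function given on a set $P$ is computed by a supremum over $P$.

A *penalty* is a lower semicontinuous convex function with values in $[0,\infty]$ that vanishes exactly at the origin. Its conjugate is nonnegative, is finite near the origin, and has zero value and gradient there.

The function $D(a,b)=a\log(a/b)-a+b$ is nonnegative and jointly convex for $a,b>0$, and
$$-(a-1)\log b=D(a,b)-D(a,1)-D(1,b).\tag{1}$$

## 2. Problem Set Up

Consider the system
$$\dot x=Ax+Bu+w,\qquad y=Cx+v,\tag{2}$$
with $x\in\mathbb R^n$ and $y\in\mathbb R^m$. Fix $H\in\mathbb R^{n\times m}$ and put $M=A-HC$. No sign conditions are imposed. The choice $H=0$ gives the usual uncoupled energies.

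**Problem 1.** Let $\Phi,f$ be penalties on $\mathbb R^n$, let $g(v)=\sum_jg_j(v_j)$ with penalties $g_j$ on $\mathbb R$, and let $\chi\in\mathbb R^n$. Given $u$ and $y$, an absolutely continuous path $x$ determines $w$ and $v$ through (2) and has energy
$$\mathcal E_t(x)=\Phi(x(0)-\chi)+\int_0^t\big[f(w-Hv)+g(v)\big]\,ds.\tag{3}$$
Find the value function $V(t,\cdot)$, defined as the lower semicontinuous hull of $\xi\mapsto\inf\{\mathcal E_t(x):x(t)=\xi\}$, and the estimate, defined as its minimizer.

We call $\Phi$ the prior. Two non-quadratic sensor penalties will appear, the *linex* and the *one-sided linear* penalty:
$$g_j(v)=\theta_j\big[v+\sigma_j(e^{-v/\sigma_j}-1)\big],\tag{4}$$
$$g_j(v)=\theta_jv\ \text{ for }v\ge0,\qquad g_j(v)=\infty\ \text{ for }v<0,\tag{5}$$
where $\theta_j,\sigma_j>0$. The second is the limit of the first as $\sigma_j\to0$. *Reversing* sensor $j$ means changing the signs of $y_j$, $v_j$, $C_j$ and the $j$th column of $H$. This leaves $M$ unchanged.

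**Definition 1.** The estimator is *finite-dimensional* if there are $T>0$ and a smooth system $\dot\zeta=\mathcal F(\zeta,y)$, $\zeta(0)=\zeta_0\in\mathbb R^N$, with a smooth output $\mathcal G(\zeta)$, such that the following holds for $u=0$ and $\chi=0$. For every piecewise continuous $y$, the solution exists on $[0,T]$ and $\mathcal G(\zeta(t))$ minimizes $V(t,\cdot)$.

**Definition 2.** The energy is *exact* if, for all $\chi$, all locally Lipschitz $u,y$ and all $t>0$ such that some path has finite energy, there are $\bar x(t)$ and $c(t)$ with
$$V(t,\xi)=\Phi(\xi-\bar x(t))+c(t)\quad\text{for all }\xi.\tag{6}$$

The stationary Kalman–Bucy filter has this property. Throughout, $F=\Phi^*$, $h=f^*$ and
$$W(t,p)=\sup_x\,[p^\top x(t)-\mathcal E_t(x)].$$
Since $W(t,\cdot)$ is the conjugate of $V(t,\cdot)$, (6) is equivalent to $W(t,p)=F(p)+p^\top\bar x(t)-c(t)$.

**Remark 1.** Let $\dot x^0=Mx^0+Bu+Hy$, $x^0(0)=0$, and replace $x,y$ by $x-x^0$ and $y'=y-Cx^0$. The original data are recovered from $\dot x^0=Ax^0+Bu+Hy'$, so both definitions are invariant under this substitution, up to the value of $N$. In all proofs we therefore use the reduced form in which $z:=w-Hv$ equals $\dot x-Mx$.

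We will use the classical sufficiency of extremals in convex problems. Suppose that the gradients below exist and that
$$\dot x=Mx+\nabla h(p),\qquad \dot p=-M^\top p-C^\top\nabla g(y-Cx),\tag{7}$$
with $x(0)-\chi=\nabla F(p(0))$. For any path $x+\delta$, the subgradient inequalities give
$$\mathcal E_t(x+\delta)-\mathcal E_t(x)\ge p(0)^\top\delta(0)+\int_0^t\big[p^\top(\dot\delta-M\delta)-\nabla g^\top C\delta\big]ds=p(t)^\top\delta(t).\tag{8}$$
Thus $x$ attains $W(t,p(t))$.

## 3. Main Results

### 3.1. Finite-Dimensional Estimators

The first theorem assumes nothing about the order of the estimator or the form of the value function.

**Theorem 1.** *Suppose $(C,A)$ is observable and $C$ has no zero row. Let $f$ and $\Phi$ be smooth with positive definite Hessians near the origin, and let each $g_j$ be smooth on $\mathbb R$ with $g_j''(0)>0$. If the estimator is finite-dimensional, then each $g_j$ is quadratic or, possibly after reversing the sensor, linex.*

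**Remark 2.** The only symmetric possibility is the quadratic one. The penalties $\log\cosh v$, $\sqrt{1+v^2}-1$ and $v^2+v^4$ are thus excluded for all $f,\Phi$ as above. Time-varying realizations are covered, since time can be a component of $\zeta$.

The proof rests on a deterministic version of the homomorphism principle [10, 12]. For $p$ in a small ball $U$ around the origin, define
$$\mathcal H_\eta(x,p)=p^\top Mx+h(p)-g(\eta-Cx),\qquad \Lambda=\{(\nabla F(p),p):p\in U\}.$$
Write $X_G=(\partial_pG,-\partial_xG)$ and $\{G,G'\}=X_GG'$, so that $[X_G,X_{G'}]=X_{\{G,G'\}}$. Let $\mathcal A$ be the Lie algebra generated by the constants and all $\mathcal H_\eta$, $\eta\in\mathbb R^m$.

**Lemma 2.** *Under the hypotheses of Theorem 1, and for $U$ small enough, the restriction of $\mathcal A$ to $\Lambda$ has dimension at most $N+1$.*

*Proof.* Consider a solution of (7) that starts on $\Lambda$, has small $p$, and satisfies $p(t)=0$. By local strong convexity of $\Phi$ and $f$, the slack in (8) tends to zero only if $\delta\to0$ uniformly. Hence $x(t)$ is the unique minimizer of $V(t,\cdot)$.

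Fix a small $\tau<T$. By observability, there is an input $\lambda(\cdot)$, linear in $p_0$, that steers $\dot p=-M^\top p-C^\top\lambda$ from $p_0$ to $0$ in time $\tau$. Solve the first equation of (7) from $x_0$, and put $y=Cx+(\nabla g)^{-1}(\lambda)$, using the local inverse. Then $(x,p)$ solves (7). Run the realization with these data from a state $\zeta$, and define
$$\Theta(\zeta,x_0,p_0)=\mathcal G(\zeta(\tau))-x(\tau).$$
This map is smooth near $(\zeta_0,0,0)$. For $p_0=0$ we have $y=Ce^{Ms}x_0$, so $\partial\Theta/\partial x_0=-I+O(\tau)$ is invertible at that point.

Start on $\{\zeta_0\}\times\Lambda$ and follow finitely many of the fields $(\mathcal F(\cdot,\eta),X_{\mathcal H_\eta})$ for short nonnegative times. Appending the arc just constructed gives an extremal from $\Lambda$ to $\{p=0\}$. Therefore $\Theta$ vanishes at the point reached. Differentiating with respect to the durations shows that $\Theta$ and all its iterated derivatives along these fields vanish on $\{\zeta_0\}\times\Lambda$.

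The Lie algebra of these fields consists of pairs $(Y,X_G)$, and every $G\in\mathcal A$ occurs. If $Y(\zeta_0)=0$, then $X_G\Theta(\zeta_0,\cdot)=0$ on $\Lambda$. Since $\Theta(\zeta_0,\cdot)$ has rank $n$ and vanishes on $\Lambda$, the field $X_G$ is tangent to $\Lambda$. This means $\partial_pG+\nabla^2F\,\partial_xG=0$, so $G$ is constant on $\Lambda$. The condition $Y(\zeta_0)=0$ has codimension at most $N$. ∎

*Proof of Theorem 1.* Fix $j$ and choose coordinates with $a:=C_j^\top x=x_1$. Write $p=(p_1,p')$ and $\partial_1=\partial/\partial p_1$. Since $\partial_1^2F>0$, the pair $(a,p')$ gives local coordinates on $\Lambda$. The algebra contains
$$\Gamma(\eta,a)=g_j(\eta-a)-g_j(-a),\qquad\eta\in\mathbb R.$$
By Lemma 2, this kernel has finite rank for $a$ near $0$. Differentiation at $a=0$ shows that the derivatives of $g_j$ span a finite-dimensional space, so $g_j$ is an exponential polynomial.

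Let $E$ be the span of the functions $\partial_a\Gamma(\eta,\cdot)$. It is a finite-dimensional, translation-invariant space of analytic functions and contains $a\mapsto g_j''(-a)$. If $\dim E=1$, then $g_j''(v)=\alpha e^{-\beta v}$, which is the assertion.

Suppose $\dim E\ge2$. Every primitive of $\phi\in E$ lies in $\mathcal A$, and bracketing $G$ with it gives $\phi\,\partial_1G$. Hence
$$\phi_1\cdots\phi_k\,\partial_1^k\mathcal H_0\in\mathcal A\qquad(\phi_i\in E),$$
where $\partial_1^k\mathcal H_0=\partial_1^kh$ for $k\ge2$. For independent $\phi_1,\phi_2$, the $k+1$ products $\phi_1^i\phi_2^{k-i}$ are independent on every interval. Lemma 2 thus gives $\partial_1^kh\equiv0$ on $U$ for large $k$.

Let $d\ge2$ be the largest index with $\omega:=\partial_1^dh\not\equiv0$. Then $\omega$ depends only on $p'$. We work near a point $(a_0,p_0')$ of $\Lambda$ where $\omega\ne0$. For any function $S(a,p')$,
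$$\{\phi^{d-1}\partial_1^{d-1}\mathcal H_0,\,S\}=\phi^{d-1}\big(\omega\,\partial_aS-b^\top\partial_{p'}S\big),\tag{9}$$
where $b=(M_{1i})_{i\ge2}$ if $d=2$, and $b=0$ otherwise. The result is again a function of $(a,p')$.

As $\dim E\ge2$, some nonzero $\phi\in E$ vanishes at $a_0$, say to order $l\ge1$. Start from $S_0=\int_{a_0}^a\phi$ and apply (9) repeatedly. By induction, the $k$th iterate has lowest-order term
$$\gamma_k\,\omega(p')^k\,(a-a_0)^{\,l+1+k(l(d-1)-1)},\qquad\gamma_k\neq0.$$
The iterates are linearly dependent by Lemma 2. This forces first $l(d-1)=1$, and then that $\omega$ is locally constant. In particular $d=2$. Also, no nonzero element of $E$ has a double zero at $a_0$, so $\dim E=2$.

Now (9) maps a function $S(a)$ to $\omega\phi S'$. If the complexification of $E$ contained $e^{\lambda a}$ with $\lambda\ne0$, we would obtain every $e^{k\lambda a}$, $k\ge1$, contradicting Lemma 2. So $E$ consists of the affine functions. Then $g_j''$ is affine and nonnegative, hence constant, which gives $\dim E=1$. This is a contradiction. ∎

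The last paragraph also shows that a linex sensor with a quadratic $f$ is never finite-dimensional, since then $d=2$ and $\omega$ is constant. The process penalty has to be matched to the sensor.

### 3.2. Exact Observers for Positive Systems

For positive systems, such a matching can be written down explicitly.

**Theorem 3.** *Let $C=[I_m\ \ 0]$ and let $M$ be Metzler. Let $\sigma,q\in\mathbb R^n$ and $\theta\in\mathbb R^m$ be positive vectors with*
$$M\sigma\le0,\qquad M^\top q\le C^\top\theta.\tag{10}$$
*On $P=\{p>-q\}$, put $\pi_i=1+p_i/q_i$ and*
$$h(p)=\sum_{i\ne k}q_iM_{ik}\sigma_kD(\pi_i,\pi_k)-\sum_iq_i(M\sigma)_iD(\pi_i,1)+\sum_k\sigma_k(C^\top\theta-M^\top q)_kD(1,\pi_k).\tag{11}$$

*(a) The energy with the linex penalties (4), $f=h^*$ and $\Phi(e)=\sum_iq_i[\sigma_i(\exp(e_i/\sigma_i)-1)-e_i]$ is exact. For all piecewise continuous data, (6) holds with $\bar x(0)=\chi$, $c(0)=0$, $r=y-C\bar x$ and*
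$$\dot{\bar x}=A\bar x+Bu+Hr+C^\top\kappa(r),\qquad\kappa_j(r)=\frac{\theta_j\sigma_j}{q_j}\big(1-e^{-r_j/\sigma_j}\big),\qquad\dot c=g(r).\tag{12}$$

*(b) The energy with the one-sided linear penalties (5) and $f=\Phi=\delta_P^*$ is exact. If $C\chi\le y(0)$, its estimate starts at $\chi$ and satisfies*
$$\dot{\bar x}=A\bar x+Bu+Hr-C^\top\ell,\qquad r\ge0,\quad\ell\ge0,\quad\ell^\top r=0.\tag{13}$$

**Remark 3.** If $M$ is Hurwitz, then $\sigma=-M^{-1}\mathbf 1$ and $q=-M^{-\top}\mathbf 1$ satisfy (10) for every $\theta>0$. The Hessian of $h$ is then positive definite, so the linex alternative of Theorem 1 is attained. Under the sign assumptions of [9], $M$ is Hurwitz exactly when $(C,A)$ is $H$-detectable in the sense of that paper, because $A-LC\ge M$ whenever $|L|\le H$.

**Remark 4.** The running cost in (b) is $-q^\top w+(\theta+H^\top q)^\top v$ on $\{w\le Hv,\ v\ge0\}$. The value function is $q^\top(\bar x-\xi)+c$ on $\{\xi\le\bar x\}$. This is the cost of [9] with $\psi=-q$, without the two further bounds $w\ge-Hv$ and $v\le Cx$ imposed there. Equation (13) is a Luenberger observer with Skorokhod reflection [22].

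**Remark 5.** Each $\kappa_j$ is increasing, so the error $e=x-\bar x$ of (12) obeys $\dot e=(M-\Delta(t))e+w-Hv-C^\top\kappa(v)$ with a diagonal $\Delta(t)\ge0$. Consequently, for all disturbances,
$$|e(t)|\le e^{Mt}|e(0)|+\int_0^te^{M(t-s)}\,|w-Hv-C^\top\kappa(v)|\,ds.\tag{14}$$

We deduce Theorem 3 from a verification lemma, which is used again in Section 3.4.

**Lemma 4.** *Let $C=[I_m\ \ 0]$. For $j\le m$ let $\theta_j,\sigma_j,q_j>0$ and $\pi_j=1+p_j/q_j$. Let $P=\prod_{j\le m}(-q_j,\infty)\times P'$, where $P'$ is an open convex neighborhood of the origin. Suppose:*

1. *$F$ is smooth and convex on $P$, with $F(0)=0$, $\nabla F(0)=0$ and $\partial_jF=\sigma_j\log\pi_j$ for $j\le m$.*
2. *$h=\sum_{j\le m}\theta_j\sigma_jD(1,\pi_j)-p^\top M\nabla F$ is convex on $P$.*
3. *For all bounded $\rho_j(t)\ge0$, the set $P$ is forward invariant under*
$$\dot p=M^\top p+\sum_{j\le m}C_j\big(\theta_j-\rho_j(t)\pi_j\big).\tag{15}$$

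*Then (a), with $\Phi=F^*$, and (b) hold.*

*Proof.* (a) Monotonicity gives $\bar x^\top C^\top\kappa(y-C\bar x)\le\bar x^\top C^\top\kappa(y)$, so (12) has a global solution. Let $e=\nabla F(p)$. Substitution in (4) gives $g_j(-e_j)=\theta_j\sigma_jD(1,\pi_j)$ and $g_j(r_j)=\theta_jr_j-q_j\kappa_j(r)$, and then
$$p^\top Me+h(p)-g(r-Ce)=p^\top C^\top\kappa(r)-g(r)\qquad(p\in P,\ r\in\mathbb R^m).\tag{16}$$

Given $p(t)\in P$, solve $\dot p=-M^\top p-C^\top\nabla g(r-C\nabla F(p))$ backward in time. This is the time reversal of (15) with $\rho_j=\theta_je^{-r_j/\sigma_j}$, so $p$ stays in $P$. The gradient of (16) with respect to $p$ now reads
$$\dot e=Me+\nabla h(p)-C^\top\kappa(r).$$
Hence $x=\bar x+e$ solves (7), and by (8) it attains $W(t,p(t))$. With $z=\nabla h(p)$, (16) also gives
$$\frac{d}{ds}\big[p^\top e-F(p)\big]=p^\top\dot e=f(z)+g(r-Ce)-g(r).$$
Integrating yields $W(t,p)=F(p)+p^\top\bar x(t)-c(t)$ on $P$.

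If $p\notin\operatorname{cl}P$, choose $d$ with $p^\top d>\delta_P^*(d)=f^\infty(d)$. Take a path of finite energy and add $Rd/\varepsilon$ to $z$ on $[t-\varepsilon,t]$. The endpoint moves by $Rd+O(\varepsilon)$, and the energy increases by at most $R\delta_P^*(d)+O(\varepsilon)$. Letting $\varepsilon\to0$ and then $R\to\infty$ gives $W(t,p)=\infty$. Conjugation now yields (6).

(b) Paths of finite energy satisfy $Cx(0)\le y(0)$. By the product form of $P$, adding this constraint to the prior replaces $\chi_j$ by $\min(\chi_j,y_j(0))$ and adds a constant. We may therefore assume $C\chi\le y(0)$.

Apply (a) with $\varepsilon\sigma,\varepsilon F,\varepsilon h$ in place of $\sigma,F,h$. The resulting penalties lie below those of (b), so
$$W(t,p)\le\varepsilon F(p)+p^\top\bar x^\varepsilon(t)-c^\varepsilon(t),\qquad p\in P.\tag{17}$$
Since $r^\top\kappa^\varepsilon(r)\ge0$, Grönwall's inequality for $\bar x^\varepsilon-C^\top y$ bounds $\bar x^\varepsilon$ on $[0,t]$ uniformly in $\varepsilon$. Thus $\dot r_j^\varepsilon\ge-\beta-\kappa_j^\varepsilon$ for a constant $\beta>0$. As $r_j^\varepsilon(0)\ge0$, it follows that
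$$-\beta\le\kappa_j^\varepsilon\le\varepsilon\theta_j\sigma_j/q_j,\qquad r_j^\varepsilon\ge-O(\varepsilon\log(1/\varepsilon)).$$

Along a subsequence, $\bar x^\varepsilon\to\bar x$ uniformly and $\kappa^\varepsilon\to-\ell$ weakly. The limit satisfies (13), because $\kappa_j^\varepsilon\to0$ wherever $r_j>0$. Moreover,
$$c^\varepsilon(t)\to\int_0^t\sum_{j\le m}(\theta_jr_j+q_j\ell_j)\,ds=\mathcal E_t(\bar x).$$
By (17), the path $\bar x$ attains $W(t,p)$ for every $p\in P$.

For $p\notin\operatorname{cl}P$, the perturbation used in (a) still gives $W(t,p)=\infty$, because it preserves $v\ge0$. Indeed, (15) with $\rho=0$ shows that $e^{M^\top s}C_j$ is a recession direction of $P$, so $\delta^*_P(d)<\infty$ implies $Ce^{Ms}d\le0$. ∎

*Proof of Theorem 3.* Take $F=\sum_iq_i\sigma_iD(\pi_i,1)$, whose conjugate is the stated $\Phi$. The first hypothesis of Lemma 4 holds. Next,
$$-p^\top M\nabla F=-\sum_{i,k}q_iM_{ik}\sigma_k(\pi_i-1)\log\pi_k.$$
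By (1), the function $h$ of the lemma equals (11). It is convex because every $D$ term has a nonnegative coefficient. Finally, under (15) the vector $p+q$ obeys a linear system with a Metzler matrix and the input $C^\top\theta-M^\top q\ge0$, so it stays positive. ∎

The following example shows that the reflection in (13) cannot be omitted.

**Example 1.** Let $n=m=1$, $A=B=0$, $C=H=1$ and $\chi=1$. Let $y=2$ on $[0,1]$ and $y=1$ afterwards. These data come from $x\equiv1$ and $w\equiv0$, which satisfy all the bounds of [9]. For the running cost $-w+2v$, the formula in [9, Thm. 1] gives $\dot{\bar x}=y-\bar x$. Then $\bar x(1)=2-1/e$, and $y-\bar x<0$ for all $t>1$. This trajectory would need negative measurement noise.

### 3.3. Necessity of Positivity

Exactness does not depend on the state coordinates, so we need a notion of positivity with the same invariance.

**Definition 3.** The pair $(C,M)$ is *sensor-positive* if there are coordinates in which $C=[I\ \ 0]$ and the corresponding blocks of $M$ satisfy
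$$M_{11}\text{ is Metzler},\qquad k(s):=M_{12}e^{M_{22}s}M_{21}\ge0\quad(s\ge0).\tag{18}$$

Thus the measured states reinforce each other both directly and through the hidden states. Every Metzler matrix with sensors on distinct coordinates is sensor-positive. For $C=I$ the condition says exactly that $M$ is Metzler.

**Theorem 5.** *Suppose the energy is exact and one of the following holds.*

*(A) Every $g_j$ is finite, and $\Phi_C(a)=\inf\{\Phi(e):Ce=a\}$ is finite and strictly convex on $\mathbb R^m$.*

*(B) Every $g_j$ is one-sided linear, and $C\operatorname{dom}\Phi$ has nonempty interior.*

*In case (A), after reversing some sensors, each $g_j$ is quadratic or linex. In both cases, let $J$ be the set of non-quadratic sensors and let $C_J$ consist of the corresponding rows. If $J$ is nonempty, then $(C_J,M)$ is sensor-positive.*

The process penalty is arbitrary, and (A) includes nonsmooth candidates such as $|v|$ and the Huber loss. The proof uses the short-time behavior of $W$. Put $P=\operatorname{int}\operatorname{dom}F$. Where $F$ is differentiable, put
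$$\Xi(p,r)=p^\top M\nabla F(p)+h(p)-g(r-C\nabla F(p)).$$

**Lemma 6.** *Under the hypotheses of Theorem 5, $P\subset\operatorname{int}\operatorname{dom}h$. For constant data $y=r$ and $t\downarrow0$, the following hold.*

*(i) If $r-C\xi\in\operatorname{int}\operatorname{dom}g$ for some $\xi\in\chi+\operatorname{dom}\Phi$, then for $p\in P$*
$$W(t,p)\to\sup\{p^\top\xi-\Phi(\xi-\chi):r-C\xi\in\operatorname{dom}g\}.$$

*(ii) If this inclusion holds for every $\xi\in\chi+\operatorname{dom}\Phi$, then $\Xi(\cdot,r-C\chi)$ extends to an affine function, and for all $p\in\mathbb R^n$*
$$p^\top\bar x(t)-c(t)=p^\top\chi+t\,\big[p^\top M\chi+\Xi(p,r-C\chi)\big]+o(t).\tag{19}$$

*Proof.* Let $f^\infty(d)<\infty$, $\chi=0$ and $r>|Cd|$. The zero path gives $\Phi(-\bar x(t))+c(t)\le tg(r)$, and $c(t)\ge0$, so $\bar x(t)\to0$. The path with $x(0)=0$ and $z=d/t$ ends at $d+O(t)$ with energy at most $f^\infty(d)+O(t)$. By (6) and lower semicontinuity, $\Phi\le f^\infty$. Conjugating gives $\operatorname{dom}F\subset\operatorname{cl}\operatorname{dom}h$, which proves the first claim.

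For $p\in P$, write $p^\top x(t)-\mathcal E_t(x)$ as
$$\big[p^\top x(0)-\Phi(x(0)-\chi)\big]+\int_0^t\big[p^\top z-f(z)\big]ds+\int_0^t\big[p^\top Mx-g(r-Cx)\big]ds.$$
For suitable $\gamma,\delta>0$, the three terms are at most
$$\gamma-\delta\|x(0)\|,\qquad\gamma t-\delta\int_0^t\|z\|\,ds,\qquad\gamma t\Big(\|x(0)\|+\int_0^t\|z\|\,ds\Big).$$
Paths with $z=0$ from strictly feasible points give the lower bound in (i). The three estimates then show that paths within $t^2$ of the supremum are uniformly bounded. For them the two integrals are at most $O(t)$ and $r-Cx(0)\in\operatorname{dom}g$, which gives the upper bound.

For (ii), let $F$ be differentiable at $p\in P$. Paths from $\chi+\nabla F(p)$ with constant $z$ give "$\ge$" in (19). For paths within $t^2$ of the supremum it follows that $\int\|z\|=O(t)$ and that the first term tends to its maximum. That term has the unique maximizer $\chi+\nabla F(p)$, so these paths converge uniformly to this point. Since $p^\top z-f(z)\le h(p)$, we obtain "$\le$". The left side of (19) is affine in $p$, and the points of differentiability are dense in $P$, so the expansion extends affinely to all $p$. ∎

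*Proof of Theorem 5.* We first find $q_j>0$ and vectors $K_j$, $j\in J$, with the following property.

**(S)** $K_j^\top C_i=\delta_{ij}$ for $i,j\in J$, and $\mu_j(p):=q_j+K_j^\top p$ is positive on $P$. The vectors $C_j$ for $j\in J$ and $\pm C_i$ for $i\notin J$ are recession directions of $P$.

*Step 1: case (A).* Let $a(p)=C\nabla F(p)$ where the gradient exists, and let $\Gamma(\eta,a)=g_j(\eta-a)-g_j(-a)$. By Lemma 6(ii), $\Gamma(\eta,a_j(p))$ is affine in $p$ for every $\eta$. The function $\Gamma(\cdot,a)$ determines $a$, which is its unique minimizer. Hence at each $p\in P$ all limits of nearby gradients have the same image under $C$. By [21, Thm. 25.6], $a$ extends continuously to $P$ with $C\partial F(p)=\{a(p)\}$.

The conjugate of $\Phi_C$ is $F(C^\top\lambda)$, and it is essentially smooth by strict convexity [21, Thm. 26.3]. As $\Phi_C$ is finite, the gradient $\lambda\mapsto a(C^\top\lambda)$ maps $\mathcal L=\{\lambda:C^\top\lambda\in P\}$ onto $\mathbb R^m$.

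In particular, $a_j$ is nonconstant on some segment in $P$. So for $a$ in an interval, the functions $\Gamma(\cdot,a)$ lie on one affine line, and so do their derivatives $g_j'(\cdot-a)$. Differentiating once and twice in $a$, in the sense of distributions, shows that $g_j''$ and $g_j'''$ are multiples of one distribution. Since $g_j''\ne0$, we get $g_j''(v)=\alpha e^{-\beta v}$. This proves the first assertion.

Affinity of $\Gamma(\eta,a_j(p))$ and $a(0)=0$ now show that $a_i$ is linear for $i\notin J$, and that $a_j=\sigma_j\log(1+k_j^\top p)$ for $j\in J$. For $i\neq j$,
$$\frac{\partial a_j(C^\top\lambda)}{\partial\lambda_i}=\frac{\sigma_j\,k_j^\top C_i}{1+k_j^\top C^\top\lambda}.$$
Suppose this entry is nonzero. Symmetry of the Hessian makes $a_j$ constant on $\mathcal L$ if $i\notin J$, and makes $a_i/\sigma_i-a_j/\sigma_j$ constant if $i\in J$. Both contradict surjectivity.

Thus $a_j(C^\top\lambda)=\sigma_j\log(1+\lambda_j/q_j)$, where $1/q_j=k_j^\top C_j$ is positive by convexity and surjectivity. The remaining components form an invertible linear function of the remaining $\lambda_i$. Surjectivity then forces $\mathcal L=\{\lambda:\lambda_j>-q_j,\ j\in J\}$. This gives (S) with $K_j=q_jk_j$.

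*Step 2: case (B).* For $y=r>0$ and $\chi=0$, the function $V(t,\cdot)$ is infinite outside $\{C\xi\le r\}$. Hence
$$\alpha_j:=\sup_{e\in\operatorname{dom}\Phi}C_j^\top e=F^\infty(C_j)<\infty,$$
and $C_j$ is a recession direction of $P$. Now take $r_i>\alpha_i$ for $i\ne j$, and $r_j=\eta$ slightly below $\alpha_j$. By Lemma 6(i) and Lagrange duality, $W(t,p)$ tends on $P$ to
$$F_\eta(p)=\min_{\mu\ge0}\,[F(p-\mu C_j)+\mu\eta].$$
Exactness implies that $F_\eta-F$ is affine on $P$.

Along a line in direction $C_j$, the right slope $s$ of $F$ increases to $\alpha_j$, and that of $F_\eta$ is $\min(s,\eta)$. Thus $\max(s-\eta,0)$ is a positive constant, so $s\equiv\alpha_j$. Since $\nabla F(0)=0$, we get $\alpha_j=0$, and $F$ is constant in direction $C_j$ within $P$. It follows that
$$F_\eta-F=\eta\mu_j,\qquad\mu_j(p):=\sup\{\mu:p-\mu C_j\in P\}.$$
So $\mu_j$ is finite and affine. Write $\mu_j=q_j+K_j^\top p$. Then $K_j^\top C_j=1$, and $K_j^\top C_i\ge0$ because $\mu_j>0$ on $P$. Moreover,
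$$p-\mu_j(p)C_j\in\operatorname{cl}P\qquad(p\in\operatorname{cl}P).\tag{20}$$

Suppose $\gamma=K_j^\top C_i>0$ for some $i\ne j$. By (20) for the index $i$, we have $\mu_j\ge\gamma\mu_i\ge0$ on $\operatorname{cl}P$. Evaluating this at $p-\mu_j(p)C_j$ shows that $\mu_i$ is a multiple of $\mu_j$, so $\mu_j=\gamma\mu_i$. For $s>0$ we can then move within $P$ from $0$ to $s\gamma C_j$ and on to $s(\gamma C_j-C_i)$. Likewise we can move from $0$ to $sC_i$ and on to $s(C_i-\gamma C_j)$. Therefore $F$ vanishes on $\mathbb R(\gamma C_j-C_i)$. This makes $\gamma C_j-C_i$ orthogonal to $\operatorname{dom}\Phi$, contrary to (B). Hence (S) holds.

*Step 3: invariance.* Let $d$ be an outer normal to $\operatorname{cl}P$ at $p$. Then $\Phi^\infty(d)=p^\top d$, so $\Phi(e+d)\le\Phi(e)+p^\top d$. Changing $\chi$ from $0$ to $-d$ thus lowers $W(t,\cdot)$ by at most $p^\top d$. The same bound holds for the affine function $W(t,\cdot)-F$ on $P$, and for its extension at $p$. For $d$ small, (19) gives
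$$p^\top Md\le\Xi(p,r+Cd)-\Xi(p,r),$$
where $r$ is arbitrary in case (A) and $r>0$ in case (B). Scaling $d$ to zero yields
$$d^\top\big[M^\top p-C^\top\nabla_r\Xi(p,r)\big]\le0.$$

In case (A), $d^\top C_i=0$ for $i\notin J$, while $-\partial\Xi/\partial r_j=\theta_j-\theta_je^{-r_j/\sigma_j}\mu_j(p)/q_j$ for $j\in J$. In case (B), $-\nabla_r\Xi=\theta$, and $\mu_j(p)\,d^\top C_j\ge0$ by (20). In both cases, for every $\rho>0$,
$$d^\top\Big[M^\top p+\sum_{j\in J}C_j\big(\theta_j-\rho\mu_j(p)\big)\Big]\le0.$$
By Nagumo's theorem [23], a closed convex set is forward invariant under a Lipschitz field whose inner product with every outer normal is nonpositive. So $\operatorname{cl}P$ is invariant under the affine field in brackets. Its recession cone $\mathcal Q$ is invariant under the linear part of that field.

*Step 4: the sign conditions.* Use the $K_j$ and a basis of $\ker C_J$ as a basis of the state space. Then $C_J=[I\ \ 0]$, and $\mathcal Q$ is invariant under the flow of $M^\top-\rho\operatorname{diag}(I,0)$. Letting $\rho\to0$ shows invariance under $e^{M^\top t}$. Taking $t=s/\rho$, and letting $\rho\to\infty$ and then $s\to\infty$, shows invariance under $\operatorname{diag}(0,I)$. With (S), this gives $\mathcal Q=\mathbb R_+^J\times\mathcal Q'$ for a closed convex cone $\mathcal Q'$.

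Expand $e^{M^\top t}$ to first order on each factor. We find that $M_{11}$ is Metzler, that the columns of $M_{12}^\top$ lie in $\mathcal Q'$, and that $M_{21}^\top\mathcal Q'\subset\mathbb R_+^J$. The lower right block of $e^{M^\top t}$ is $I+tM_{22}^\top+O(t^2)$ and preserves $\mathcal Q'$. By the product formula, $e^{M_{22}^\top s}$ preserves $\mathcal Q'$. Hence $k(s)^\top=M_{21}^\top e^{M_{22}^\top s}M_{12}^\top\ge0$. ∎

**Example 2.** Let $n=2$ and $m=1$, and let $M$ have nonreal eigenvalues, as for an underdamped oscillator with $H=0$. Condition (18) would give $M_{12}M_{21}\ge0$ and hence real eigenvalues. So no exact energy satisfies (B), and under (A) the sensor penalty must be quadratic.

For a connected and fully measured network, the construction of Theorem 3(a) is essentially the only one.

**Corollary 7.** *Let $C=I$, and let the undirected graph of $M$ be connected. Suppose an exact energy satisfies (A) and some $g_j$ is not quadratic. Then, after changing the signs of some coordinates, $M$ is Metzler, $g$ and $\Phi$ are those of Theorem 3(a) with parameters satisfying (10), and $f^*$ equals (11) on $\{p>-q\}$.*

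*Proof.* Let $\bar J$ be the set of quadratic sensors. By Step 1,
$$F=\sum_{j\in J}q_j\sigma_jD(\pi_j,1)+\tfrac12p_{\bar J}^\top\Sigma p_{\bar J}\quad\text{on }P=\{p_J>-q\},$$
with $\Sigma$ invertible. The function $\Xi(\cdot,0)$ is affine and $o(\|p\|)$, hence zero. So $h=g(-\nabla F)-p^\top M\nabla F$.

For $j\in J$, the nonnegative function $\partial_j^2h$ is affine in $p_{\bar J}$, with coefficients $M_{ij}\sigma_j/(q_j+p_j)^2$. Thus $M_{\bar JJ}=0$. The $JJ$ block of $\nabla^2h$ then tends to zero along $\pi=s\mathbf 1$ as $s\to\infty$, while the other blocks are constant. Convexity forces the mixed block $-M_{J\bar J}\Sigma$ to vanish. By connectedness, $\bar J$ is empty. Theorem 5 shows that $M$ is Metzler, and (1) gives (11).

Finally we use $h\ge0$. For arbitrary $\alpha>0$, take $\pi=s\alpha$ with $s\to\infty$. The coefficient of $s\log s$ gives $M\sigma\le0$. Then take $\pi_k=s^{\alpha_k}$ with $s\to0$. The coefficient of $\log(1/s)$ gives $M^\top q\le\theta$. ∎

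### 3.4. Characterization under Partial Measurements

Condition (18) asks less than a Metzler matrix on the whole state space. The next theorem shows that it is nevertheless sufficient.

**Theorem 8.** *Let $M$ be Hurwitz. The following are equivalent.*

1. *$(C,M)$ is sensor-positive.*
2. *There is an exact energy that satisfies (A) and has only linex sensor penalties.*
3. *There is an exact energy that satisfies (B).*

*Proof.* By Theorem 5, each of the last two statements implies the first. Assume (18). We verify Lemma 4 with an $F$ that assigns to the hidden state the entropy of its future effect on the measured coordinates.

The upper left block $R(t)$ of $e^{Mt}$ solves $\dot R=M_{11}R+k*R$ with $R(0)=I$. Its Neumann series has nonnegative terms, one of which is $e^{M_{11}\cdot}*k*e^{M_{11}\cdot}$. Since $R$ is integrable, so is $k$. The pair $(M_{12},M_{22})$ is detectable because $M$ is Hurwitz, so $e^{M_{22}s}M_{21}$ decays exponentially.

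Put $\hat M=M_{11}+\int_0^\infty k$. Integrating the equation for $R$ gives $-\hat M^{-1}=\int_0^\infty R\ge0$. Take any $\theta>0$, and define the positive vectors
$$\sigma=-\hat M^{-1}\mathbf 1,\qquad q=-\hat M^{-\top}\mathbf 1,\qquad Q(s)=\mathbf 1+\int_s^\infty k(s')^\top q\,ds'.$$
Note that $M_{11}^\top q+Q(0)=0$. For $p=(p^1,p^2)$, set
$$\nu(s)=M_{21}^\top e^{M_{22}^\top s}p^2,\qquad\Pi_j(s)=1+\nu_j(s)/Q_j(s).$$
The set $P'=\{p^2:\Pi(s)>0\text{ for all }s\ge0\}$ is convex and contains the origin. It is open because $\nu$ decays exponentially and $Q\ge\mathbf 1$. For the same reason,
$$F(p)=\sum_j\sigma_j\Big[q_jD(\pi_j,1)+\int_0^\infty Q_jD(\Pi_j,1)\,ds\Big]$$
is smooth on $P$, and it satisfies the first hypothesis of Lemma 4.

In the direction $M^\top p$, the derivatives of $p^1$ and $\nu$ are $M_{11}^\top p^1+\nu(0)$ and $k^\top p^1+\nu'$. Therefore
$$p^\top M\nabla F=\sum_j\sigma_j\Big[(M_{11}^\top p^1+\nu(0))_j\log\pi_j+\int_0^\infty(k^\top p^1+\nu')_j\log\Pi_j\,ds\Big].$$
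From $(Q_jD(\Pi_j,1))'=\nu_j'\log\Pi_j-Q_j'D(1,\Pi_j)$ we get
$$-\int_0^\infty\nu_j'\log\Pi_j\,ds=Q_j(0)D(\Pi_j(0),1)+\int_0^\infty(k^\top q)_jD(1,\Pi_j)\,ds.$$
Apply (1) to the remaining terms. After cancellation, with $i,j\le m$,
$$\begin{aligned}h={}&\sum_{i\ne j}q_i(M_{11})_{ij}\sigma_jD(\pi_i,\pi_j)+\sum_{i,j}\int_0^\infty q_ik_{ij}\sigma_jD(\pi_i,\Pi_j)\,ds\\&+\sum_j\big[\sigma_jQ_j(0)D(\Pi_j(0),\pi_j)+q_jD(\pi_j,1)+\theta_j\sigma_jD(1,\pi_j)\big].\end{aligned}$$
This is convex by (18), since $\pi$ and $\Pi$ are affine in $p$.

Finally, along (15) the variables $X=q+p^1$ and $Y(t,s)=Q(s)+\nu(t,s)$ satisfy
$$\dot X=\big(M_{11}^\top-\operatorname{diag}(\rho_j/q_j)\big)X+Y(t,0)+\theta,\qquad\partial_tY=\partial_sY+k^\top X.$$
Up to a first exit from $P$, these equations give $X(t)\ge e^{-\gamma t}X(0)>0$ for some $\gamma$, and $Y(t,s)\ge Y(0,s+t)>0$. So no exit occurs, and Lemma 4 applies.

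In its part (a), $\Phi_C(a)=\sum_jq_j[\sigma_j(e^{a_j/\sigma_j}-1)-a_j]$ is finite and strictly convex. In part (b), $C\operatorname{dom}\Phi$ is the nonpositive orthant. Thus (A) and (B) hold, respectively. ∎

## 4. Example: Irrigation Network

Consider the channel of [9, Sec. 4] with an even number $n$ of sections. The matrix $A$ is tridiagonal, with $-0.8$ on the diagonal and $0.5$ next to it. Sensor $j$ reads section $2j-1$, and the nonzero entries of $H$ are $H_{2j-1,j}=H_{2j,j}=0.5$. The matrix $M$ is Metzler, and $M\mathbf 1\le-0.3\cdot\mathbf 1$.

Let $q_i=1$ on odd sections and $q_i=2$ on even sections. Then $M^\top q\le-0.3\cdot\mathbf 1$. So (10) holds for every $n$ with $\theta=\mathbf 1$, $\sigma=\varepsilon\mathbf 1$ and any $\varepsilon>0$. The minimum energy estimator for the energy of Theorem 3(a) is
$$\dot{\bar x}=A\bar x+Hr+\varepsilon\,C^\top\big(\mathbf 1-e^{-r/\varepsilon}\big),\qquad r=y-C\bar x,$$
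with the exponential taken elementwise. Its right side takes $O(n)$ operations to evaluate.

Compared with the stationary observer of [9], each gauged section receives one extra scalar term. This term is at most $\varepsilon$ while the reading exceeds the estimate. It pushes the estimate down with exponential strength when the reading falls below it. If $v\ge0$ and $|w|\le Hv$, then (14) gives, uniformly in $n$ and $\varepsilon$,
$$\|e(t)\|_\infty\le e^{-0.3t}\|e(0)\|_\infty+\tfrac{20}{3}\sup_{s\le t}\|v(s)\|_\infty.$$

## 5. Conclusions

Among smooth, nondegenerate energies of the form (3) for observable systems, only quadratic and linex sensor penalties are compatible with a finite-dimensional estimator. Stable positive dynamics $A-HC$ with coordinate sensors realize the linex case and its one-sided linear limit by explicit observers, with a process penalty and prior matched to the model. For Hurwitz $A-HC$ and nondegenerate priors, exact energies of either kind exist precisely when the system is sensor-positive.

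Three questions are left open. We have derived positivity from exactness, and not from the existence of an arbitrary finite-dimensional realization. We have not classified penalties that couple different sensors. Finally, our exact solutions do not include the bounds $w\ge-Hv$ and $v\le Cx$ of [9].
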